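\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}\newcommand{\sF}{\mathsf F}
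\newcommand{\sH}{\mathsf H}\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}\newcommand{\sL}{\mathsf L}
\newcommand{\sN}{\mathsf N}\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}\newcommand{\sS}{\mathsf S}
\newcommand{\sU}{\mathsf U}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}

\title{Short proofs of the rank criterion and the minimal norm\\
control formula for linear mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main results of An, Gao and Wang on linear mean-field
control systems with constant coefficients, a one-dimensional Brownian motion, and
square-integrable controls and targets. The first result says that terminal
controllability holds exactly when $D$ and $D+\bar D$ have full row rank. We obtain both
necessary conditions from one covariance computation with an explicit unreachable target.
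The second says that, under this rank condition, the initial value $P(0)$ of a Riccati
solution is a Gramian, and that under exact controllability it is invertible and
determines the minimal norm control. We derive all of this from one duality identity in
the original coefficients, without an auxiliary control problem, a maximum principle or a
Gramian criterion.
\end{abstract}

\noindent\textbf{Keywords:} mean-field control system, controllability, minimal norm
control, Riccati equation

\medskip
\noindent\textbf{AMS 2020 subject classification:} 60H10, 93B05, 93E20

\section{Introduction}

Fix $T>0$, a one-dimensional Brownian motion $W$, and matrices
$A,\bar A,C,\bar C\in\R^{n\times n}$ and $B,\bar B,D,\bar D\in\R^{n\times m}$. We study
the controlled mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{sys}
\dd x=\big\{Ax+\bar A\E[x]+Bu+\bar B\E[u]\big\}\rd t
+\big\{Cx+\bar C\E[x]+Du+\bar D\E[u]\big\}\rd W
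\end{equation}
on $[0,T]$. For $x_0\in\R^n$ and a square-integrable $\cF_T$-measurable target $x_T$, let
$\cU(T,x_0,x_T)$ be the set of square-integrable adapted controls that steer \eqref{sys}
from $x_0$ to $x_T$.

\medskip\noindent
\textbf{Problem (NP).} Minimize $\E\int_0^T|u(t)|^2\rd t$ over $u\in\cU(T,x_0,x_T)$.
\medskip

The first question is which targets can be reached. Without mean-field terms, Peng
\cite{Peng} showed that $\Rank D=n$ is needed to reach every target; see \cite{LW} for
exact controllability with multidimensional noise. For \eqref{sys}, the corresponding
condition is
\begin{equation}\label{rank}
\Rank D=\Rank(D+\bar D)=n.
\end{equation}
Goreac \cite{Goreac} proved that it suffices for terminal controllability. He also
obtained the necessity of $\Rank(D+\bar D)=n$, building on Peng's construction of an
oscillating integrand. Goreac, Li and Zhang \cite[Theorem 3.1]{GLZ} obtained the
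necessity of $\Rank D=n$ for a class of systems with $C=0$. The equivalence for arbitrary
coefficients is due to An, Gao and Wang \cite[Theorem 3.2]{AGW}. Their proof uses the open
mapping theorem to bound the controls that reach a family of targets, and then treats the
two ranks separately.

Our proof of necessity (Theorem \ref{thm:rank}) uses one target and treats both ranks at
once. The martingale integrand of the target grows like $(T-t)^{-1/4}$. As a result, its
covariance with a suitable multiple of $W(T)-W(T-\e)$ has order $\e^{3/4}$. If
\eqref{rank} fails, the same covariance is $O(\e)$ for every reachable state. The idea of
looking at a short final interval goes back to \cite{Peng}. Centered random factors are
used to isolate $D$ in \cite{GLZ,AGW}, and our test variables are close to the targets in
\cite{AGW}. What we add is the singular integrand. It removes the need for uniform bounds,
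and it dominates the term $Cx$ excluded in \cite{GLZ}.

The second question is how to compute the optimal control. Without mean-field terms,
Riccati representations appear in \cite{Gashi,BSX,Wang}. For \eqref{sys}, the
representation is \cite[Corollary 4.8]{AGW}, and its key step is
\cite[Theorem 4.7]{AGW}: the value $P(0)$ of a Riccati solution is a Gramian, and it is
invertible under exact controllability. The proof there follows the scheme of \cite{BSX}.
It converts \eqref{sys} into a backward control system, applies a maximum principle and
the Riccati theory of \cite{LSX} to a parameterized problem, constructs a further
auxiliary system, and invokes the Gramian criterion of \cite{Yu}. We replace this scheme
by three steps, all under \eqref{rank}.
\begin{enumerate}[(i)]
\item Two matrix inequalities show that the Riccati equations, written in the original
coefficients, have a global solution (Section \ref{sec:ric}).
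\item A substitution produces, for each $\lambda\in\R^n$, a trajectory that ends at $x_T$.
It\^o's product rule gives a duality identity for its control (Section \ref{sec:traj}).
\item Three applications of this identity give optimality, the Gramian formula, and the
set of initial states from which $x_T$ can be reached (Section \ref{sec:opt}).
\end{enumerate}

The theorems are those of \cite{AGW}; our contribution is the proofs. The only addition
is that Theorem \ref{thm:main} allows a singular $P(0)$. Related range criteria, in terms
of other Gramians, are \cite[Proposition 3.4]{BSX} and \cite[Theorem 2.2]{SYZ}. Several
ingredients are known. Duality with the adjoint equation is the classical approach to
minimal norm controls \cite{Lions,WYYY}. Gashi \cite{Gashi} has the decoupling formula and
essentially our form of the Riccati equation when there are no mean-field terms, and he
links it to a dual linear-quadratic problem. His proof still passes through a change of
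controls and a Gramian criterion. Rewriting a Riccati equation in Lyapunov form is a
classical device \cite{Wonham}, also used in \cite{AGW}. The splitting into mean and
centered parts is standard \cite{Yong,MWY}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:rank} proves the rank
criterion, and Section \ref{sec:rep} solves Problem (NP). Section \ref{sec:dict}, on which
no earlier proof depends, checks that our formulas coincide with those of \cite{AGW}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The filtration $\F=\{\cF_t\}$ is the augmented natural filtration of $W$, so
$\cF_0$-measurable variables are constant. We write $\langle\cdot,\cdot\rangle$ and
$|\cdot|$ for the Euclidean inner product and norm. For random vectors,
$(\xi,\eta)=\E\langle\xi,\eta\rangle$ and $\|\xi\|^2=(\xi,\xi)$. The space $L^2_\F$
consists of the progressively measurable processes with
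$\|u\|_2^2=\int_0^T\|u(t)\|^2\rd t<\infty$, and its inner product is $(\cdot,\cdot)_2$.
The space $\mathcal S^2$ consists of the continuous adapted processes with
$\E\sup_t|x(t)|^2<\infty$. Dimensions will be clear from the context.

For a random vector or matrix $\xi$, put $\bar\xi=\E[\xi]$ and $\wt\xi=\xi-\bar\xi$. A
\emph{pair} $\sH=[H,\h H]$ of deterministic matrices of the same size acts on random
vectors, and on processes at each time, by
\[
\sH\xi=H\wt\xi+\h H\bar\xi .
\]
Centered and constant vectors are orthogonal, and $\sH$ preserves both classes. Hence sums,
products and inverses of pairs are computed entry by entry, and the adjoint of $\sH$ is
$\sH^\top=[H^\top,\h H^\top]$. Inequalities between symmetric pairs are meant for both
entries, in the positive semidefinite order.

Put $\h A=A+\bar A$ and $\sA=[A,\h A]$, and define $\sB,\sC,\sD$ in the same way. Then
\eqref{sys} reads
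\begin{equation}\label{sys2}
\dd x=(\sA x+\sB u)\rd t+(\sC x+\sD u)\rd W,
\end{equation}
and \eqref{rank} says that both entries of $\sD\sD^\top$ are positive definite.

\subsection{Trajectories and controllability}

We use the standard fact that a linear MF-SDE with bounded deterministic coefficients,
forcing terms in $L^2_\F$ and a given initial value in $\R^n$ has a unique solution in
$\mathcal S^2$; see \cite[Proposition 2.6]{Yong}. A \emph{trajectory} is an element
$(x,u)\in\mathcal S^2\times L^2_\F$ satisfying \eqref{sys2}. Trajectories form a vector
space.

\begin{definition}
System \eqref{sys} is \emph{terminally controllable} on $[0,T]$ if every
$x_T\in L^2_{\cF_T}(\Omega;\R^n)$ is the terminal state of a trajectory. It is
\emph{exactly controllable} on $[0,T]$ if $\cU(T,x_0,x_T)\ne\emptyset$ for every such
$x_T$ and every $x_0\in\R^n$.
\end{definition}

The next lemma is a special case of \cite[Theorem 3.1]{BLP}. We recall the usual proof.

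\begin{lemma}\label{lem:bsde}
Let $\sF(\cdot)$ and $\sK(\cdot)$ be continuous functions on $[0,T]$ whose values are
pairs of $n\times n$ matrices. For each $x_T\in L^2_{\cF_T}(\Omega;\R^n)$, there is a
unique $(\f,\beta)\in\mathcal S^2\times L^2_\F$ with
\begin{equation}\label{bsde}
\dd\f=(\sF\f+\sK\beta)\rd t+\beta\rd W,\qquad \f(T)=x_T .
\end{equation}
\end{lemma}

\begin{proof}
For $f\in L^2_\F$, martingale representation gives a unique $(\f,\beta)$ with
$\dd\f=f\rd t+\beta\rd W$ and $\f(T)=x_T$. Let $\delta$ denote the difference for two
choices of $f$, and put $\|g\|_{(\gamma)}^2=\int_0^Te^{\gamma t}\|g(t)\|^2\rd t$ for
$\gamma>1$. It\^o's formula for $e^{\gamma t}|\delta\f|^2$ gives
\[
\gamma\|\delta\f\|_{(\gamma)}^2+\|\delta\beta\|_{(\gamma)}^2
\le2\|\delta\f\|_{(\gamma)}\|\delta f\|_{(\gamma)}
\le(\gamma-1)\|\delta\f\|_{(\gamma)}^2+(\gamma-1)^{-1}\|\delta f\|_{(\gamma)}^2 .
\]
So $f\mapsto\sF\f+\sK\beta$ is a contraction for large $\gamma$.
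\end{proof}

\section{The rank criterion for terminal controllability}\label{sec:rank}

\begin{theorem}\label{thm:rank}
For every $T>0$, system \eqref{sys} is terminally controllable on $[0,T]$ if and only if
\eqref{rank} holds.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Suppose that \eqref{rank} fails, and put $\tau=T/2$. If
$\h D^\top q=0$ for some unit vector $q$, let $\zeta=q$. Otherwise $D^\top q=0$ for some
unit vector $q$, and we let $\zeta=qW(\tau)/\sqrt\tau$. In both cases $\zeta$ is
$\cF_\tau$-measurable, $\|\zeta\|=1$ and $\sD^\top\zeta=0$. We show that the
square-integrable target
\[
x_T=\zeta\int_\tau^T(T-t)^{-1/4}\rd W(t)
\]
cannot be reached.

Suppose that a trajectory $(x,u)$ ends at $x_T$. For $0<\e<\tau$, the variable
$\eta=\int_{T-\e}^T\zeta\rd W$ has norm $\sqrt\e$ and is orthogonal to $x(T-\e)$.
Integrate \eqref{sys2} over $[T-\e,T]$, take the inner product with $\eta$, and use the
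It\^o isometry:
\begin{align*}
\tfrac43\,\e^{3/4}=(\eta,x_T)
&=\Big(\eta,\int_{T-\e}^T(\sA x+\sB u)\rd t\Big)+\int_{T-\e}^T(\zeta,\sC x+\sD u)\rd t\\
&\le\e\,\|\sA x+\sB u\|_2+\e\sup_{t\in[0,T]}\|\sC x(t)\| .
\end{align*}
The last line uses the Cauchy--Schwarz inequality and $(\zeta,\sD u)=0$. Both norms in it
are finite and independent of $\e$, so small $\e$ gives a contradiction.

\smallskip
\textbf{Sufficiency} (as in \cite{Peng,Goreac}). Put $\sJ=\sD^\top(\sD\sD^\top)^{-1}$.
Given $x_T$, Lemma \ref{lem:bsde} provides $(x,z)$ with
$\dd x=\{\sA x+\sB\sJ(z-\sC x)\}\rd t+z\rd W$ and $x(T)=x_T$. The control
$u=\sJ(z-\sC x)$ satisfies $\sC x+\sD u=z$, so $(x,u)$ is a trajectory.
\end{proof}

\section{Construction of the minimal norm control}\label{sec:rep}

Condition \eqref{rank} is assumed in this section, except in Corollary \ref{cor:exact}.

\subsection{The Riccati equations}\label{sec:ric}

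For a pair $\Pi=[\Sigma,P]$ of positive semidefinite matrices, put
$\Pi_0=[\Sigma,\Sigma]$ and
\begin{equation}\label{coef}
\sN=\sD\sD^\top+\Pi_0,\quad \sK=(\sB\sD^\top-\Pi\sC^\top)\sN^{-1},\quad
\sF=\sA-\sK\sC,\quad \sL=\sB-\sK\sD .
\end{equation}
Consider the equation
\begin{equation}\label{ric}
\dot\Pi=\sA\Pi+\Pi\sA^\top-\sB\sB^\top+\sK\sN\sK^\top,\qquad\Pi(T)=0 .
\end{equation}
Its two entries are the matrix equations
\begin{align*}
\dot\Sigma&=A\Sigma+\Sigma A^\top-BB^\top
+(BD^\top-\Sigma C^\top)(DD^\top+\Sigma)^{-1}(DB^\top-C\Sigma),\\
\dot P&=\h AP+P\h A^\top-\h B\h B^\top
+(\h B\h D^\top-P\h C^\top)(\h D\h D^\top+\Sigma)^{-1}(\h D\h B^\top-\h CP).
\end{align*}

\begin{lemma}\label{lem:ric}
Under \eqref{rank}, equation \eqref{ric} has a unique solution $\Pi\ge0$ on $[0,T]$.
\end{lemma}

\begin{proof}
Temporarily take $\Pi_0=[\Sigma^+,\Sigma^+]$. Here $\Sigma^+$ is the metric projection of
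$\Sigma$ onto the positive semidefinite cone, which is a Lipschitz function of $\Sigma$.
The right side of \eqref{ric} is then locally Lipschitz on all symmetric pairs, so there
is a unique maximal solution going backward from $T$. Since
$\sK\sN=\sB\sD^\top-\Pi\sC^\top$, expanding $\sF$ and $\sL$ shows that \eqref{ric} can
also be written
\[
\dot\Pi=\sF\Pi+\Pi\sF^\top-\sL\sL^\top-\sK\Pi_0\sK^\top .
\]
The two forms of the equation give
\[
\sA\Pi+\Pi\sA^\top-\sB\sB^\top\ \le\ \dot\Pi\ \le\ \sF\Pi+\Pi\sF^\top .
\]
Let $\dot\Psi=-\Psi\sF$ and $\Psi(T)=I$. By the right inequality, $\Psi\Pi\Psi^\top$ is
nonincreasing. It vanishes at $T$ and $\Psi$ is invertible, so $\Pi\ge0$. The left
inequality, integrated in the same way with $e^{-t\sA}$ in place of $\Psi$, gives
\[
\Pi(t)\le\int_0^{T-t}e^{-s\sA}\sB\sB^\top e^{-s\sA^\top}\rd s .
\]
Thus the solution does not blow up, and $\Sigma^+=\Sigma$ along it. Every positive
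semidefinite solution of \eqref{ric} solves the modified equation, so uniqueness follows.
\end{proof}

From now on $\Pi$ is this solution, and the pairs \eqref{coef} are evaluated along it.

\subsection{A parameterized family of trajectories}\label{sec:traj}

Fix a target $x_T$, and let $(\f,\beta)$ solve \eqref{bsde} with $\sF,\sK$ from
\eqref{coef}. For $\lambda\in\R^n$, let $y$ solve the linear MF-SDE
\begin{equation}\label{adj}
\dd y=-(\sA^\top y+\sC^\top Z)\rd t+Z\rd W,\quad y(0)=\lambda,
\qquad\text{where } Z=\sN^{-1}(\beta-\sC\f)-\sK^\top y .
\end{equation}
Define
\begin{equation}\label{xu}
x_\lambda=\f-\Pi y,\qquad u_\lambda=\sB^\top y+\sD^\top Z .
\end{equation}

\begin{lemma}\label{lem:traj}
Under \eqref{rank}, $(x_\lambda,u_\lambda)$ is a trajectory from $\f(0)-P(0)\lambda$ to
$x_T$. Moreover,
\begin{equation}\label{dual}
(u,u_\lambda)_2=-\langle x(0),\lambda\rangle
\qquad\text{for every trajectory $(x,u)$ with $x(T)=0$.}
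\end{equation}
\end{lemma}

\begin{proof}
The endpoints are as stated because $\Pi(0)\lambda=P(0)\lambda$ and $\Pi(T)=0$. We have
$\Pi y=\Sigma y+(P-\Sigma)\bar y$, and $\bar y$ has no martingale part. Therefore
\[
\dd x_\lambda=\big\{\sF\f+\sK\beta-\dot\Pi y+\Pi(\sA^\top y+\sC^\top Z)\big\}\rd t
+(\beta-\Pi_0Z)\rd W .
\]
On the other hand, use $\sK\sN=\sB\sD^\top-\Pi\sC^\top$, equation \eqref{ric}, and
$\sN(\sK^\top y+Z)=\beta-\sC\f$ to get
\begin{align*}
\sC x_\lambda+\sD u_\lambda&=\sC\f+\sN(\sK^\top y+Z)-\Pi_0Z=\beta-\Pi_0Z,\\
\sA x_\lambda+\sB u_\lambda-\Pi(\sA^\top y+\sC^\top Z)
&=\sA\f+\sK\sN(\sK^\top y+Z)-\dot\Pi y=\sF\f+\sK\beta-\dot\Pi y .
\end{align*}
So $(x_\lambda,u_\lambda)$ satisfies \eqref{sys2}.

For any trajectory $(x,u)$, It\^o's product rule gives, for almost every $t$,
\[
\frac{\dd}{\dd t}(x,y)
=(\sA x+\sB u,y)-(x,\sA^\top y+\sC^\top Z)+(\sC x+\sD u,Z)=(u,u_\lambda).
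\]
The stochastic integral has mean zero because $x,y\in\mathcal S^2$ and their diffusion
coefficients lie in $L^2_\F$. Integration over $[0,T]$ proves \eqref{dual}.
\end{proof}

\subsection{Optimality and the choice of the parameter}\label{sec:opt}

Write $\sF=[F,\h F]$, $\sK=[K,\h K]$ and $\sL=[L,\h L]$. Let $\Phi$ solve
\[
\dd\Phi=-(\wt\Phi F+\bar\Phi\h F)\rd t-(\wt\Phi K+\bar\Phi\h K)\rd W,\qquad\Phi(0)=I_n,
\]
and define the Gramian
\[
G=\E\int_0^T\big[\wt\Phi LL^\top\wt\Phi^\top+\bar\Phi\h L\h L^\top\bar\Phi^\top\big]\rd t .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{rank}, and let $x_0\in\R^n$ and $x_T\in L^2_{\cF_T}(\Omega;\R^n)$.
\begin{enumerate}[\rm(i)]
\item For each $\lambda\in\R^n$, $(x_\lambda,u_\lambda)$ is the unique minimizer of
$\|u\|_2^2+2\langle\lambda,x(0)-x_0\rangle$ among the trajectories that end at $x_T$.
\item $P(0)=G$.
\item $\cU(T,x_0,x_T)\neq\emptyset$ if and only if $P(0)\lambda=\f(0)-x_0$ for some
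$\lambda\in\R^n$. For any such $\lambda$, the unique solution of Problem {\rm(NP)} is
\begin{equation}\label{ustar}
u^*=u_\lambda=\sL^\top y+\sD^\top\sN^{-1}(\beta-\sC\f).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(x,u)$ end at $x_T$. Applying \eqref{dual} to $(x-x_\lambda,u-u_\lambda)$ gives
\[
\|u\|_2^2+2\langle\lambda,x(0)\rangle
=\|u_\lambda\|_2^2+2\langle\lambda,x_\lambda(0)\rangle+\|u-u_\lambda\|_2^2 .
\]
This proves (i), since a trajectory is determined by its control and terminal state
(Lemma \ref{lem:bsde} is not needed here: if two such trajectories differ by $(X,0)$, then
$\bar X$ solves a linear ODE with $\bar X(T)=0$, so $X(0)=0$ and $X=0$).

(ii) Let $(x_\lambda^\circ,u_\lambda^\circ)$ denote the trajectory \eqref{xu} for the
target $0$. In that case $\f=\beta=0$ and $\dd y=-\sF^\top y\rd t-\sK^\top y\rd W$. Hence
$y=\Phi^\top\lambda$ and $u^\circ_\lambda=\sL^\top y$. This trajectory runs from
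$-P(0)\lambda$ to $0$, so \eqref{dual} applies to it and gives
\begin{equation}\label{energy}
\langle P(0)\lambda,\lambda\rangle=\|u_\lambda^\circ\|_2^2=\langle G\lambda,\lambda\rangle .
\end{equation}
Both matrices are symmetric, so they are equal.

(iii) If $P(0)\lambda=\f(0)-x_0$, then $x_\lambda(0)=x_0$. Thus $u_\lambda$ is admissible,
and by (i) it is the unique solution of Problem (NP). Substituting for $Z$ in \eqref{xu}
gives \eqref{ustar}.

Conversely, suppose that some trajectory runs from $x_0$ to $x_T$. Subtracting the
trajectory \eqref{xu} with parameter $0$, we obtain a trajectory $(x,u)$ from $x_0-\f(0)$
to $0$. If $\mu\in\Ker P(0)$, then $u_\mu^\circ=0$ by \eqref{energy}, and \eqref{dual}
gives
\[
\langle\f(0)-x_0,\mu\rangle=(u,u^\circ_\mu)_2=0 .
\]
Hence $\f(0)-x_0\in(\Ker P(0))^\perp=\Ran P(0)$.
\end{proof}

\begin{corollary}\label{cor:exact}
System \eqref{sys} is exactly controllable on $[0,T]$ if and only if \eqref{rank} holds
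and $P(0)$ is positive definite. In that case, for all $x_0$ and $x_T$, the minimal norm
control is \eqref{ustar} with $\lambda=P(0)^{-1}(\f(0)-x_0)$.
\end{corollary}

\begin{proof}
Exact controllability implies \eqref{rank} by Theorem \ref{thm:rank}. Under \eqref{rank},
Theorem \ref{thm:main}(iii) shows that it is equivalent to $\Ran P(0)=\R^n$, and
$P(0)\ge0$.
\end{proof}

\subsection{Agreement with the earlier formulas}\label{sec:dict}

The statements in \cite{AGW} use transformed coefficients. We now check that they describe
the objects constructed above. Put
\[
\sR=(\sD\sD^\top)^{-1},\quad\sS=-\sR\sC,\quad\sQ=\sC^\top\sR\sC,\quad
\sE=(I+\Pi_0\sR)^{-1}.
\]
Let $\sU$ be a pair whose columns are orthonormal bases of $\Ker D$ and $\Ker\h D$, so that
$\sD\sU=0$ and $\sU\sU^\top+\sD^\top\sR\sD=I$. The transformed coefficients are
\[
\sA_1=\sA-\sB\sD^\top\sR\sC,\qquad\sK_1=\sB\sD^\top\sR,\qquad\sL_1=\sB\sU=\sL\sU .
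\]
From \eqref{coef} and $I+\Pi_0\sR=\sN\sR$ we obtain
\begin{equation}\label{ids}
\begin{gathered}
\sK_1+\Pi\sS^\top=\sK\sN\sR,\qquad \sR\sE=\sN^{-1},\qquad(\sN-\Pi_0)\sR=I,\\
\sE\Pi_0\sR=I-\sE=\Pi_0\sN^{-1}.
\end{gathered}
\end{equation}

\emph{Riccati equations.} In pair notation, the two equations of \cite{AGW} are
$\Pi(T)=0$ and
\[
\dot\Pi=\sA_1\Pi+\Pi\sA_1^\top+\Pi\sQ\Pi-\sL_1\sL_1^\top
-(\sK_1+\Pi\sS^\top)\sE\Pi_0(\sK_1^\top+\sS\Pi).
\]
The first four terms on the right sum to
$\sA\Pi+\Pi\sA^\top-\sB\sB^\top+\sK\sN\sR\sN\sK^\top$, and the last is
$-\sK\Pi_0\sR\sN\sK^\top$. By \eqref{ids}, this is equation \eqref{ric}.

\emph{Backward equation and Gramian.} In \cite{AGW}, the equations for $\f$ and $\Phi$
have the coefficients
\[
(\sK_1+\Pi\sS^\top)\sE=\sK
\qquad\text{and}\qquad
\sA_1+\Pi\sQ-\sK\Pi_0\sS=\sA-\sK(\sN-\Pi_0)\sR\sC=\sF,
\]
so they are our equations. The Gramian $G_{\rm aux}$ of \cite{AGW} is defined like $G$,
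with $\sL\sL^\top$ replaced by
\[
\sL_1\sL_1^\top+(\Pi\sC^\top+\sK\Pi_0)\,\sR\,(\Pi\sC^\top+\sK\Pi_0)^\top .
\]
Since $\Pi\sC^\top+\sK\Pi_0=\sL\sD^\top$, this equals
$\sL(\sU\sU^\top+\sD^\top\sR\sD)\sL^\top=\sL\sL^\top$. Hence $G_{\rm aux}=G$.

\emph{Co-state and control.} The co-state of \cite{AGW} starts at $\lambda$ and has
\begin{align*}
\text{drift}\quad&-\sF^\top y+(\sQ-\sS^\top\sE\Pi_0\sS)\f+\sS^\top\sE\beta,\\
\text{diffusion}\quad&-(I-\sR\sE\Pi_0)\big\{(\sK_1^\top+\sS\Pi)y-\sS\f\big\}+\sR\sE\beta .
\end{align*}
By \eqref{ids}, $(I-\sR\sE\Pi_0)\sR=\sN^{-1}$. So the diffusion is $Z$ and the drift is
$-(\sA^\top y+\sC^\top Z)$, as in \eqref{adj}. The optimal triple in
\cite[Corollary 4.8]{AGW} consists of $\f-\Pi y=x_\lambda$ and
\begin{align*}
z&=\sE\big\{\Pi_0(\sK_1^\top+\sS\Pi)y-\Pi_0\sS\f+\beta\big\}
=\beta-\Pi_0Z=\sC x_\lambda+\sD u_\lambda,\\
v&=\sL_1^\top y=\sU^\top u_\lambda .
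\end{align*}
Their minimal norm control is therefore
\[
\sD^\top\sR(z-\sC x_\lambda)+\sU v=(\sD^\top\sR\sD+\sU\sU^\top)u_\lambda=u_\lambda .
\]
Their parameterized problem is the problem in Theorem \ref{thm:main}(i), written in the
variables $z=\sC x+\sD u$ and $v=\sU^\top u$.

Thus Theorem \ref{thm:rank} is Theorem 3.2 of \cite{AGW}. Theorem \ref{thm:main} and
Corollary \ref{cor:exact} contain Theorem 4.7, Corollary 4.8 and Proposition 4.9 of that
paper.

\begin{example}
Take the data of \cite[Example 4.12]{AGW}: $T=1$, $x_0=0$, $x_T=1$, and
\[
\sA=[-\tfrac12,0],\quad\sB=[(1,-1),(0,1)],\quad\sC=[1,0],\quad\sD=[(0,1),(0,1)].
\]
Equation \eqref{ric} becomes $\dot\Sigma=-1$ and $\dot P=-1+(1+\Sigma)^{-1}$, so
$\Sigma(t)=1-t$ and $P(0)=1-\ln2$. Then $\sK=[-1,(2-t)^{-1}]$ and $(\f,\beta)=(1,0)$, and
$\bar y$ is constantly equal to $\lambda=(1-\ln2)^{-1}$. Formula \eqref{ustar} gives
$u^*(t)=\big(\wt y(t),\,\lambda\frac{1-t}{2-t}\big)^\top$, the control found there.
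\end{example}

\begin{thebibliography}{99}\small

\bibitem{AGW} M. An, R. Gao and Y. Wang, Minimal norm control problems for linear
mean-field control systems, arXiv:2610.17825 (2026).

\bibitem{BSX} X. Bi, J. Sun and J. Xiong, Optimal control for controllable stochastic
linear systems, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), Paper 98.

\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic differential
equations and related partial differential equations, \emph{Stochastic Process. Appl.} 119
(2009), 3133--3154.

\bibitem{Gashi} B. Gashi, Stochastic minimum-energy control, \emph{Systems Control Lett.}
85 (2015), 70--76.

\bibitem{Goreac} D. Goreac, Controllability properties of linear mean-field stochastic
systems, \emph{Stoch. Anal. Appl.} 32 (2014), 280--297.

\bibitem{GLZ} D. Goreac, J. Li and X. Zhang, Controllability concepts for mean-field
dynamics with reduced-rank coefficients, arXiv:2503.14278 (2025).

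\bibitem{LSX} X. Li, J. Sun and J. Xiong, Linear quadratic optimal control problems for
mean-field backward stochastic differential equations, \emph{Appl. Math. Optim.} 80
(2019), 223--250.

\bibitem{Lions} J.-L. Lions, Exact controllability, stabilization and perturbations for
distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

\bibitem{LW} Q. L\"u and Y. Wang, A unified Kalman-type classification of controllability
for linear stochastic systems, arXiv:2610.14975 (2026).

\bibitem{MWY} H. Mei, Q. Wei and J. Yong, Linear-quadratic optimal control problem for
mean-field stochastic differential equations with a type of random coefficients,
arXiv:2308.00335 (2023).

\bibitem{Peng} S. Peng, Backward stochastic differential equation and exact controllability
of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{SYZ} J. Sun, L. Yuan and X. Zuo, Exact controllability of backward-structured
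mean-field SDEs: Hautus criteria and initial-time dichotomy, arXiv:2609.23072 (2026).

\bibitem{Wang} Y. Wang, Equivalence between time and norm optimal control problems of
stochastic differential equations, arXiv:2606.08219 (2026).

\bibitem{WYYY} Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear
stochastic differential equations and related problems, \emph{Math. Control Relat. Fields}
7 (2017), 305--345.

\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control,
\emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic
differential equations, \emph{SIAM J. Control Optim.} 51 (2013), 2809--2838.

\bibitem{Yu} Z. Yu, Controllability Gramian and Kalman rank condition for mean-field
control systems, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), Paper 30.

\end{thebibliography}
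\end{document}
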